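# Connecting steady states exactly, with no moment closure: a nearly elastic granular gas and the quartic trap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time connections between steady states of a driven granular gas have been built for truncated descriptions, such as the Sonine approximation. We ask whether the noise intensity alone can connect the complete distributions when the moment hierarchy does not close. We prove that it can in two cases. The first is the kinetic equation of a one-dimensional, nearly elastic gas whose inelasticity is proportional to the impact speed. The second is a Brownian particle in an isotropic quartic trap in any dimension, excluding a discrete set of target temperatures for double wells. Every isotropic initial distribution with finite variance can be brought exactly to the target, in a time independent of that distribution and with the driving arbitrarily close to its final value. A waiting stage followed by a bang-bang process achieves this, but finitely many constant steps never connect two different steady states. For a small relative jump $\delta$ of the driving, and excursions bounded by $R|\delta|$, the minimum time is of order $(\ln R)^{-1/2}$, provided that $R$ is large but below a small power of $1/|\delta|$. In this regime, the information-geometric cost of a connection of short duration $t_f$ is at least $\delta^2\exp(c/t_f^2)$, exponentially more than the classical speed limit requires.

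## I. Introduction

A system whose driving is suddenly changed typically needs an infinite time to reach its new steady state. A well-designed protocol may bring it there in a finite time [1,2]. Exact protocols of this kind usually rely either on a force whose shape can be engineered at will, or on a distribution that stays within a finite-dimensional family, as in a harmonic trap.

Prados [3] posed the problem for a uniformly heated granular gas, where the only control is the intensity $\chi(t)$ of the stochastic thermostat. In the first Sonine approximation the gas has two variables, and he connected two non-equilibrium steady states (NESS) with two bangs. He also treated a particle in a harmonic trap, controlled by the bath temperature, and argued that $n$ variables generally call for $n$ bangs. Later work has considered bounded driving [4], the harmonic case in detail [5], and the preparation of states for the Mpemba effect [6]. All these studies control finitely many variables.

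Here we ask whether the closure is needed. Can one noise intensity bring infinitely many coupled moments to their target values at the same instant? No ansatz suggests an answer: among power-law traps, only the harmonic one preserves the Boltzmann form when the temperature varies [7].

Control theory provides exact results for Fokker–Planck equations when the control is a function of space and time [8,9]. The closest work with a scalar control is that of Alabau-Boussouira, Cannarsa and Urbani [10]. Their equation is linear in the state, and their control operator is dominated by the square root of the generator. In their Fokker–Planck application, the control multiplies a chosen drift on an interval. In our problem there is no profile to choose, the control operator is as strong as the generator, and the granular equation is non-linear.

We show that the closure is not needed for a family of kinetic equations with cubic friction. To our knowledge, this is the first exact finite-time connection of granular NESS, by the thermostat alone, at the level of a kinetic equation. The family does not include hard spheres with a constant restitution coefficient.

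The key is a basis in which the linearised dynamics is a semi-infinite chain with nearest-neighbour couplings, driven from one end. We steer longer and longer pieces of this chain in shorter and shorter times. This scheme goes back to Lebeau and Robbiano [11]; see Ref. [12] for its non-linear variants. The chain also gives lower bounds on time and cost, which we compare with the speed limit of Ito and Dechant [13].

The plan is as follows. Section II introduces the model and the chain, and Sec. III treats relaxation at constant driving. The exact connection is built in Sec. IV. Section V deals with bang-bang processes, and Sec. VI with the minimum time and the cost. Section VII discusses the results, and two Appendices contain technical steps.

## II. Evolution equations

### A. The model

We consider isotropic probability distributions on $\mathbb R^d$ (even ones, for $d=1$) that obey

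$$
\partial_tP=\nabla\cdot\big[(\kappa+am+|v|^2)\,vP\big]+\chi(t)\nabla^2P,\qquad m(t)=\int|v|^2P\,dv. \tag{1}
$$

Throughout, $a\ge0$, and either $\kappa\ge0$ or $a=0$. A *protocol* is a bounded measurable function $\chi(t)\ge0$. Two physical systems are included.

*Granular gas* ($d=1$, $a=3$, $\kappa=0$). In a nearly elastic gas of hard rods, collisions act as a friction force proportional to $\int(1-\alpha)|v-v'|(v-v')P(v')\,dv'$, where $\alpha$ is the restitution coefficient [14–16]. We take $1-\alpha\propto|v-v'|$, the Hunt–Crossley law [17]. In suitable units, the force is then $\int(v-v')^3P(v')\,dv'=v^3+3mv$. The granular temperature is $T=m$. A viscous drag can be added by taking $\kappa>0$.

*Quartic trap* ($a=0$). Now $v$ is the position of an overdamped particle in the potential $\kappa|v|^2/2+|v|^4/4$, and $\chi$ is the bath temperature. For $\kappa<0$ we call this trap a double well.

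With $m_4=\int|v|^4P\,dv$, the first moment equation is

$$
\dot m=2d\chi-2(\kappa+am)m-2m_4. \tag{2}
$$

Each further equation involves a higher moment, so the hierarchy never closes.

For constant $\chi>0$, the steady state is

$$
P_\chi\propto\exp\left[-\frac1\chi\left(\frac{k|v|^2}{2}+\frac{|v|^4}{4}\right)\right],\qquad k=\kappa+am. \tag{3}
$$

Since $m$ decreases with $k$, the self-consistent value of $k$ is unique and depends smoothly on $\chi$.

By the solution of Eq. (1) we mean the law of the process

$$
dv_t=-(\kappa+am+|v_t|^2)v_t\,dt+\sqrt{2\chi}\,dW_t,\qquad m=\mathbb E|v_t|^2. \tag{4}
$$

For initial laws with finite variance, existence and uniqueness are standard, because the drift is monotone up to a linear term (see the computation in Sec. III).

Let $\chi_f>0$ be the target driving. We measure $v$, $t$ and $\kappa$ in units of $\chi_f^{1/4}$, $\chi_f^{-1/2}$ and $\chi_f^{1/2}$, so that $\chi_f=1$. The target is $\rho\propto e^{-U}$, with $U=k|v|^2/2+|v|^4/4$, and its second moment is $m_f$. Constants $c,C>0$ depend only on $(d,\kappa,a)$ unless otherwise stated, and may change from line to line.

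### B. Reduction to a chain

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the product and norm of $L^2(\rho)$. Let $X$ be its subspace of isotropic functions with zero mean, $\mathcal V=X\cap H^1(\rho)$, and $\mathcal V'$ the dual of $\mathcal V$. We write

$$
P=g\rho=(1+h)\rho,\qquad \chi=1+u,\qquad b=a(m-m_f)=a\langle h,|v|^2\rangle .
$$

Equation (1) becomes

$$
\dot h=-Hh+uB(1+h)+bD(1+h), \tag{5}
$$

where $H=-\nabla^2+\nabla U\cdot\nabla$ and

$$
\langle Bg,\phi\rangle=-\langle\nabla g-g\nabla U,\nabla\phi\rangle,\qquad \langle Dg,\phi\rangle=-\langle gv,\nabla\phi\rangle .
$$

Integration by parts gives $\|g\nabla U\|^2=\langle g^2,\nabla^2U\rangle+2\langle g\nabla U,\nabla g\rangle$. Since $|\nabla U|^2\sim|v|^6$ and $\nabla^2U=O(1+|v|^2)$, it follows that

$$
\|g\nabla U\|+\big\||v|^3g\big\|\le C(\|\nabla g\|+\|g\|). \tag{6}
$$

Hence $B$ and $D$ are bounded from $H^1(\rho)$ to $\mathcal V'$. Also, $\|vg\|\le\epsilon\|\nabla g\|+C_\epsilon\|g\|$ for every $\epsilon>0$.

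For small $|u|$ and a given bounded function $b(t)$, Eq. (5) is therefore a coercive linear parabolic problem. If $h(0)\in X$, its variational solution is continuous in $X$, with $h\in L^2_t\mathcal V$ and $\dot h\in L^2_t\mathcal V'$. By uniqueness for the linear Fokker–Planck equation, it coincides with the law of (4) when $b$ is taken from that process. This justifies the energy estimates below.

Let $e_1,e_2,\dots$ be the orthonormal basis of $X$ obtained by orthogonalising $|v|^2,|v|^4,\dots$ against the constants and one another. We write $f_j=\langle e_j,f\rangle$, and use $\asymp$ for two-sided bounds with positive constants.

**Lemma 1.** *The matrix of $H$ in this basis is tridiagonal. Moreover, for $j\ge1$ and $f\in\mathcal V$,*

$$
H_{jj}\asymp H_{j,j+1}\asymp j^{3/2},\qquad \langle f,Hf\rangle=\|\nabla f\|^2\asymp\sum_j j^{3/2}f_j^2. \tag{7}
$$

The proof is in Appendix A. In particular, $H$ is strictly positive on $X$, and $\mathcal V\subset X$ is compact.

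The mean-field term preserves this structure. Write $|v|^2=m_f+se_1$, with $s>0$. Direct computation gives

$$
D1=-\frac s2He_1,\qquad B1=HU,\qquad U=\frac s8(H+2k)e_1+\text{const}.
$$

Let $M$ be the diagonal matrix with $M_{11}=\mu=1+as^2/2$ and all other diagonal entries equal to one. The linear part of (5) is $-HMh+uHU$. We define

$$
z=M^{1/2}h,\qquad J=M^{1/2}HM^{1/2}.
$$

Then $J$ is symmetric and tridiagonal, and also satisfies the two-sided bounds in (7). Its eigenvalues are the isotropic relaxation rates of the target.

Since $H_{11}=4m_f/s^2$, we have $(\mu-1)H_{11}=2am_f=2(k-\kappa)$. Comparing the two non-zero components then gives

$$
M^{-1/2}(H+2k)e_1=\mu^{-1/2}(J+2\kappa)e_1 .
$$

Therefore, Eq. (5) is equivalent to

$$
\dot z=-Jz+u\,Jw+\mathcal N,\qquad w=\frac{s}{8\sqrt\mu}(J+2\kappa)e_1. \tag{8}
$$

The remainder $\mathcal N=M^{1/2}(uBh+bDh)$ obeys

$$
\|\mathcal N\|_{\mathcal V'}\le C(|u|+\|z\|)\,\|z\|_{\mathcal V},\qquad \|z\|_{\mathcal V}^2=\langle z,Jz\rangle. \tag{9}
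$$

We call the target *non-resonant* if $-2\kappa$ is not an eigenvalue of $J$. This always holds for $\kappa\ge0$, and thus for the granular gas.

For a double well, only a discrete set of temperatures can be resonant. Indeed, on isotropic functions, $H+2\kappa$ is unitarily equivalent to $-\nabla^2+|\nabla U|^2/4-\nabla^2U/2+2\kappa$. This is an analytic family in $\kappa\in\mathbb R$, with compact resolvent, and it is invertible at $\kappa=1$. It therefore fails to be invertible only at isolated values of the rescaled $\kappa$ [18, Theorem VII.1.10].

We shall need to control the error of the linear approximation.

**Lemma 2.** *There is $\epsilon_0>0$ with the following property. Let $\epsilon=\|z(0)\|+\sup|u|\le\epsilon_0$, and let $z_{\rm lin}$ solve (8) with $\mathcal N=0$ and the same data. Then, for $t\le1$,*

$$
\|z(t)\|^2+\int_0^t\|z\|_{\mathcal V}^2\,dt'\le C\epsilon^2,\qquad \|z(t)-z_{\rm lin}(t)\|\le C\epsilon^2 .
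$$

*Proof.* By (8) and (9),

$$
\frac12\frac d{dt}\|z\|^2+\|z\|_{\mathcal V}^2\le C|u|\,\|z\|_{\mathcal V}+C(|u|+\|z\|)\|z\|_{\mathcal V}^2 .
$$

The last term can be absorbed as long as $|u|+\|z\|$ is small, so a continuity argument gives the first bound. For the difference, $\frac d{dt}\|z-z_{\rm lin}\|^2\le\|\mathcal N\|_{\mathcal V'}^2\le C\epsilon^2\|z\|^2_{\mathcal V}$. Integration gives the second bound. ∎

## III. Characteristic relaxation time

Relaxation at constant driving brings all initial states close to the target in the same time.

**Lemma 3.** *Let $\chi\equiv1$, and let the initial law be isotropic with finite variance. Then $h(t)\in X$ for every $t>0$. As $t\to\infty$, $\|h(t)\|\to0$ uniformly in the initial law.*

*Proof.* We first bound $b$. If $a=0$, it vanishes. Otherwise $\kappa\ge0$, and we drive $v_t$ and a stationary solution $v_t'$ with the same noise, as in Ref. [19]. Let $Z=v_t-v'_t$. Then

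$$
(|v_t|^2v_t-|v_t'|^2v_t')\cdot Z\ge\tfrac14|Z|^4,
$$

$$
\mathbb E[(mv_t-m_fv_t')\cdot Z]\ge m^2+m_f^2-(m+m_f)\sqrt{mm_f}\ge0 .
$$

Consequently $\frac d{dt}\mathbb E|Z|^2\le-\frac12(\mathbb E|Z|^2)^2$, and $\mathbb E|Z|^2\le2/t$. This gives $|b(t)|\le C(t^{-1/2}+t^{-1})$ for every initial law.

Next, we use a weighted Nash inequality, of the type studied in Ref. [20]. For $L\ge1$,

$$
\|g\|^2\le CL^{-6}\big(\|\nabla g\|^2+\|g\|^2\big)+e^{CL^4}\|g\|^2_{L^1(\rho)}. \tag{10}
$$

The region $|v|>L$ is controlled by (6). For the rest, let $\psi$ be $g\sqrt\rho$ multiplied by a smooth cutoff that equals one for $|v|\le L$ and vanishes for $|v|\ge2L$. With Lebesgue norms, Nash's inequality reads $\|\psi\|_2^2\le r\|\nabla\psi\|_2^2+Cr^{-d/2}\|\psi\|_1^2$. We take $r=L^{-6}$, bound $\|\nabla\psi\|_2$ by (6), and use $\|\psi\|_1\le e^{CL^4}\|g\|_{L^1(\rho)}$. This proves (10).

Fix $t_0>0$, and regard $b(t)$ as given for $t\ge t_0$; constants may now depend on $t_0$. Consider a non-negative solution $g$ of the resulting linear equation, with mass at most one and finite $Y=\|g\|^2$. Then $\dot Y\le-\|\nabla g\|^2+CY$. Choosing $L$ in (10) so that $e^{CL^4}=Y/2$ gives

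$$
\dot Y\le-cY(\ln Y)^{3/2}
$$

whenever $Y$ exceeds a constant. Hence $\ln Y(t)\le C+C(t-t_0)^{-2}$, whatever the value of $Y(t_0)$. We apply this to bounded, compactly supported truncations of the density $P(t_0)$. Monotone convergence then gives the same bound for $P/\rho$.

Finally,

$$
\frac d{dt}\|h\|^2\le-\|\nabla h\|^2+b^2\|v(1+h)\|^2\le-c\|h\|^2+Cb^2,
$$

where the last step holds once $b$ is small. Both the bound on $\|h\|$ and the decay of $b$ are uniform in the initial law, and the claim follows. ∎

## IV. Engineered swift relaxation

### A. The control problem

We want $P(t_f)=P_{\chi_f}$ as an identity between distributions. Setting $\chi=\chi_f$ afterwards keeps the system stationary.

**Theorem 1.** *Let the target be non-resonant, and let $0<\eta<1$. There is a finite time $t_f$ such that every isotropic initial law with finite variance is brought exactly to $P_{\chi_f}$ at time $t_f$ by some protocol with $|\chi(t)-\chi_f|\le\eta\chi_f$. The protocol depends on the initial law, but $t_f$ does not.*

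*In particular, any two NESS of the granular gas can be connected. For $\kappa=0$, a time $C(\eta)/T_f$ suffices in the original units, whatever the initial temperature.*

### B. Steering the slow modes

Because $J$ is tridiagonal with non-zero couplings, $e_j=Q_j(J)e_1$ for a polynomial $Q_j$ of degree $j-1$. These polynomials obey $Q_0=0$, $Q_1=1$ and

$$
J_{j,j+1}Q_{j+1}(\lambda)=(\lambda-J_{jj})Q_j(\lambda)-J_{j-1,j}Q_{j-1}(\lambda). \tag{11}
$$

Thus the time derivatives of the first site determine all the others. The next lemma makes this quantitative, with no need for spectral gaps.

For real $n\ge1$, let $E_n$ be the span of the eigenvectors of $J$ with eigenvalues at most $n^{3/2}$, and let $\tau=n^{-1/2}$.

**Lemma 4.** *Every $f\in E_n$ satisfies*

$$
\|f\|\le e^{Cn}\int_0^\tau\big|\langle e_1,e^{-tJ}f\rangle\big|\,dt. \tag{12}
$$

*Proof.* Take $\|f\|=1$. The function $y(t)=\langle e_1,e^{-tJ}f\rangle$ is entire, and $|y(t)|\le\exp(n^{3/2}|t|)$.

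By (7), $\sum_j j^{3/2}f_j^2\le Cn^{3/2}$. So there is an integer $K$, with $n\le K\le Cn$, such that the first $K$ sites carry at least half of $\|f\|^2$. Some $j\le K$ then has $|f_j|\ge(2K)^{-1/2}$.

For a polynomial $Q=\sum_iq_i\lambda^i$, put $|Q|=\sum_i|q_i|n^{3i/2}$. Equations (7) and (11) give

$$
|Q_{i+1}|\le C\big[1+(n/i)^{3/2}\big]\max(|Q_i|,|Q_{i-1}|).
$$

Since $\sum_{i\ge1}\ln[1+(n/i)^{3/2}]\le n\int_0^\infty\ln(1+x^{-3/2})\,dx=Cn$, we obtain $|Q_j|\le e^{Cn}$.

Now $f_j=Q_j(-\partial_t)y(0)$. Therefore $|y^{(i)}(0)|\ge e^{-Cn}n^{3i/2}$ for some $i<K$. Cauchy's estimate on the disc of radius $\tau$, together with $i!/n^i\le(K/n)^K\le e^{Cn}$, gives

$$
\sup_{|t|\le\tau}|y(t)|\ge e^{-Cn}. \tag{13}
$$

Let $S\le1$ be the integral in (12), and let $G(t)=\int_0^ty\,dt'$. Then $|G|\le S$ on $[0,\tau]$, and $|G|\le3e^{3n}$ on the disc $|t|\le3\tau$. We apply the two-constants theorem to this disc, slit along $[0,\tau]$. It gives $|G|\le3e^{3n}S^\theta$ for $|t|\le2\tau$, where $\theta\in(0,1)$ is universal by scaling. Cauchy's estimate now bounds the left side of (13) by $3\tau^{-1}e^{3n}S^\theta$. Hence $S\ge e^{-Cn}$. ∎

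For a non-resonant target, $J(J+2\kappa)$ has a bounded inverse. Applying (12) to $J(J+2\kappa)f$ shows that the inequality also holds with $Jw$ in place of $e_1$.

Consider the projections on $E_n$ of the vectors $\int_0^\tau e^{-(\tau-t)J}Jw\,u(t)\,dt$, with $|u|\le1$. They form a compact convex set with support function $f\mapsto\int_0^\tau|\langle Jw,e^{-tJ}f\rangle|\,dt$. This set therefore contains the ball of radius $e^{-Cn}$.

It follows that, for every $z_0\in X$, a control with $\sup|u|\le e^{Cn}\|z_0\|$ makes $z_{\rm lin}(\tau)$ orthogonal to $E_n$.

### C. Building the connection

A *stage of index $n$* applies this control for a time $\tau$, and then sets $u=0$ for a time $A\tau$, with $A$ to be fixed. While $u=0$, the norm of $z_{\rm lin}$ decreases at least by the factor $e^{-An}$.

By Lemma 2, there is $C_1\ge1$, independent of $A$, such that the control and the state $z_1$ at the end of the stage satisfy

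$$
\sup|u|\le e^{C_1n}\|z_0\|,\qquad \|z_1\|\le e^{C_1n}\big(e^{-An}\|z_0\|+\|z_0\|^2\big). \tag{14}
$$

This requires $(1+A)\tau\le1$ and $2e^{C_1n}\|z_0\|\le\epsilon_0$. We set $A=4C_1$. Both requirements then hold if $\|z_0\|\le e^{-An}$ and $n$ exceeds a constant $n_0\ge1$. In that case,

$$
\|z_1\|\le2e^{-3C_1n}\|z_0\|,\qquad 2e^{-3C_1n}<e^{-An/2}. \tag{15}
$$

We chain together stages of indices $n_i=(3/2)^in$, for $i\ge0$. Since $n_{i+1}-n_i=n_i/2$, induction with (15) gives

$$
\|z_i\|\le e^{-A(n_i-n)}\|z_0\|\le e^{-An_i}.
$$

The control in stage $i$ is at most $e^{C_1n_i}\|z_i\|\le e^{C_1n}\|z_0\|$. The durations add up to $(1+A)\sum_in_i^{-1/2}=Cn^{-1/2}$. The law of (4) is continuous in time and $z_i\to0$, so the target is attained at the limiting time. We have proved the following.

**Proposition.** *Let the target be non-resonant, $n\ge n_0$ and $\|z_0\|\le e^{-4C_1n}$. Then a protocol with $\sup|u|\le e^{C_1n}\|z_0\|$ reaches the target exactly in a time $Cn^{-1/2}$.*

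*Proof of Theorem 1.* Choose $n\ge n_0$ with $e^{-3C_1n}\le\eta$. By Lemma 3, relaxation at $\chi=1$ gives $\|z\|\le e^{-4C_1n}$ after a time independent of the initial law. The Proposition completes the connection. For $\kappa=0$, the rescaled problem does not depend on $\chi_f$, and the unit of time is $\chi_f^{-1/2}\propto1/T_f$. ∎

## V. Bang-bang controls

The counting argument of Ref. [3] suggests infinitely many bangs for infinitely many variables. For Eq. (1), they are both sufficient and necessary.

**Theorem 2.**

*(a) In Theorem 1, for small enough $\eta$, the protocol can be chosen as a waiting stage at $\chi_f$ followed by a bang-bang process with values $(1\pm\eta)\chi_f$. This process ends at or before $t_f$, and its switching times can accumulate only at its end.*

*(b) No piecewise constant protocol with finitely many steps connects two different steady states (3). This holds for resonant targets too.*

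### A. Infinitely many bangs suffice

Take $\eta\le\epsilon_0/2$, and choose $n$ as in the proof of Theorem 1. Consider stage $i$, starting from $\|z_i\|\le e^{-An_i}$. Its control $u$ obeys $|u|\le\eta$. It is therefore the weak-$*$ limit of step functions $u_l$, each with values $\pm\eta$ and finitely many jumps.

By Lemma 2 and Eq. (9), the corresponding solutions $h_l$ are bounded in $L^2_t\mathcal V$, and their derivatives are bounded in $L^2_t\mathcal V'$. The Aubin–Lions lemma gives a subsequence that converges in $L^2_tX$, and in $X$ at almost every time. For isotropic polynomials $\phi$,

$$
\frac d{dt}\langle h_l,\phi\rangle=\langle1+h_l,\,-H\phi+u_l\nabla^2\phi-b_l\,v\cdot\nabla\phi\rangle .
$$

The convergence of $h_l$ and $b_l$ is strong, so we may pass to the limit in each term. By uniqueness, the limit is the solution driven by $u$.

By (15), this solution satisfies the strict inequality $\|z\|<e^{-An_{i+1}}$ at the end of the stage. By continuity, it also does so slightly earlier. We choose such an earlier time at which the subsequence converges in $X$, and end the stage there. For large $l$, the bang-bang control $u_l$ then achieves the same inequality. The induction of Sec. IV C continues, with finitely many switchings in each stage. This proves (a).

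### B. There is no last bang

Suppose that a protocol reaches $\rho$ at time $t_f$, and is constant on a last interval $(t_0,t_f)$. Appendix B shows that this constant must be $\chi_f=1$, since otherwise the tail of $P(t_f)$ differs from that of $\rho$.

By Lemma 3, $h(t)\in X$ for $t_0<t\le t_f$. Equations (5) and (6) give

$$
\|\dot h+Hh\|_{\mathcal V'}\le C(1+\|\nabla h\|)\,\|h\|.
$$

We now use the backward uniqueness theorem [21]. Let $\mathcal H$ be a strictly positive self-adjoint operator on a Hilbert space, and let $y$ be such that $\dot y$ and $\mathcal Hy$ are square integrable in time. If $\|\dot y+\mathcal Hy\|\le\nu(t)\|\mathcal H^{1/2}y\|$ with $\nu\in L^2$, and $y(t_f)=0$, then $y\equiv0$.

We apply this in the space $\mathcal V'$, with norm $\|H^{-1/2}\cdot\|$, on each interval $[t_1,t_f]$ with $t_1>t_0$. It gives $h\equiv0$, so the system was already at the target at time $t_0$.

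If there are finitely many steps, merge consecutive steps with equal values. Either $t_0=0$, and the initial state is the target, or the target is reached at the end of a step with $\chi\ne1$, which Appendix B excludes. This proves (b). ∎

## VI. Minimum connecting time and cost

Let the initial state be the steady state for $\chi_i=1+\delta$, with $\delta\neq0$ small. As in Ref. [4], we restrict the driving to a narrow window, $|u|\le R|\delta|$, but we keep the full non-linear equation. Let $t_{\min}$ be the infimum of the connection times within this window.

The cost of a process is [13]

$$
\mathcal C=\frac12\int_0^{t_f}I(t)\,dt,\qquad I(t)=\int\frac{(\partial_tP)^2}{P}\,dv .
$$

The classical speed limit states that $\mathcal C\ge\Lambda^2/(2t_f)$, where $\Lambda$ is the Bhattacharyya angle between the end states. Here $\Lambda=O(|\delta|)$.

**Theorem 3.** *For a non-resonant target, there are positive constants $\gamma,R_0,c,C$ such that, whenever $R_0\le R\le|\delta|^{-\gamma}$,*

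$$
\frac c{\sqrt{\ln R}}\le t_{\min}\le\frac C{\sqrt{\ln R}}. \tag{16}
$$

*Every connection within this window whose duration satisfies $t_f\le c$ has a cost*

$$
\mathcal C\ge\delta^2\exp(c/t_f^2). \tag{17}
$$

Taking $R_0$ large makes $|\delta|$ as small as the proof requires.

### A. Minimum connecting time

By (3), the initial state depends smoothly on $\delta$, as an element of $\mathcal V$. Its stationarity under $u=\delta$ and Eq. (8) give

$$
z(0)=\delta w+O(\delta^2).
$$

For the upper bound, write $\|z(0)\|\le C_2|\delta|$ with $C_2\ge1$, and define $n$ by $C_2e^{C_1n}=R$. If $\gamma\le1/4$, then $\|z(0)\|\le C_2R^{-4}\le e^{-4C_1n}$. The Proposition gives a connection within the window in a time $Cn^{-1/2}$.

For the lower bound, consider any connection within the window with $t_f\le1$. Let $\bar u^2=t_f^{-1}\int_0^{t_f}u^2\,dt$. We show that, for small $t_f$,

$$
\bar u\ge|\delta|\exp(c/t_f^2). \tag{18}
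$$

Estimates of this kind are known for the linear heat equation [22]; here the chain provides a direct proof.

The linear solution that starts from $\delta w$ ends at $F(J)w$, where

$$
F(\lambda)=\delta e^{-\lambda t_f}+\lambda\int_0^{t_f}e^{-\lambda\sigma}u(t_f-\sigma)\,d\sigma,\qquad F(0)=\delta .
$$

The true solution ends at zero. Lemma 2 therefore gives $\|F(J)w\|\le C|\delta|^{2-2\gamma}$. By non-resonance, the same bound holds for $\|F(J)e_1\|$.

Let $N\ge1$, and let $p$ be the Taylor polynomial of $F$ at zero, of degree $N-1$. We have

$$
\partial_\lambda^N(\lambda e^{-\lambda\sigma})=(-\sigma)^{N-1}(N-\lambda\sigma)e^{-\lambda\sigma},
$$

so $|F^{(N)}(\lambda)|\le(|\delta|+N\bar u)\,t_f^N$ for $\lambda\ge0$. Tridiagonality and (7) give $\|J^Ne_1\|\le(CN^{3/2})^N$. Taylor's formula and the spectral theorem then yield

$$
\|(F-p)(J)e_1\|\le(|\delta|+N\bar u)\,\big(Ct_f\sqrt N\big)^N .
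$$

On the other hand, expanding $p$ in the polynomials $Q_j$ gives

$$
\delta=p(0)=\sum_{j=1}^NQ_j(0)\,\langle e_j,p(J)e_1\rangle ,
$$

and $|Q_j(0)|\le C^j$ by (11). Altogether, there is $C_3\ge e$, independent of $\gamma\le1/4$, such that

$$
|\delta|\le C_3^N\Big[|\delta|^{3/2}+(|\delta|+\bar u)\big(t_f\sqrt N\big)^N\Big]\qquad\text{for all }N\ge1. \tag{19}
$$

We choose $N=\min(N_1,N_2)$, where

$$
N_1=\big\lfloor(eC_3t_f)^{-2}\big\rfloor,\qquad N_2=\left\lfloor\frac{\ln(1/|\delta|)}{4\ln C_3}\right\rfloor .
$$

Both are at least one when $t_f$ and $|\delta|$ are small. The first term on the right of (19) is at most $|\delta|^{5/4}\le|\delta|/2$. The second is at most $(|\delta|+\bar u)e^{-N}$. Hence

$$
|\delta|+\bar u\ge\tfrac12|\delta|e^N .
$$

Fix $\gamma<1/(4\ln C_3)$. Since $\bar u\le|\delta|^{1-\gamma}$, the case $N=N_2$ is impossible for small $|\delta|$. Thus $N=N_1$, which proves (18).

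Finally, $\bar u\le R|\delta|$. Every connection shorter than a fixed constant therefore has $t_f^2\ge c/\ln R$. Longer connections satisfy the same bound after decreasing $c$. This proves (16).

### B. Associated cost

By Lemma 2, $\|h\|$ is bounded along the connection, and so is the eighth moment of $P$. The Cauchy–Schwarz inequality gives $|\dot m|+|\dot m_4|\le C\sqrt I$. Integrating backwards from $t_f\le1$ shows that $m$ and $m_4$ stay within $C\sqrt{\mathcal C}$ of their target values.

Subtracting the stationary version of Eq. (2) from that equation now gives

$$
|u(t)|\le C\big(\sqrt{I(t)}+\sqrt{\mathcal C}\big).
$$

Thus $t_f\bar u^2\le C\,\mathcal C$. For small $t_f$, Eq. (18) implies (17), and Theorem 3 is proved. ∎

## VII. Discussion

A finite number of relevant variables is not a prerequisite for a thermal shortcut. In Eq. (1), the cubic friction prevents the hierarchy from closing, but it also couples every site of the chain to the next one. The thermostat can then act on all the sites through the first few. The time scale at site $j$ is $j^{-3/2}$, and these times have a finite sum. Heuristically, the sites beyond $n$ take a time $n^{-1/2}$, while reaching site $n$ takes an amplitude $e^{Cn}$. This is the balance expressed by (16).

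Two features distinguish the exact connection from its truncated counterparts. First, a bang-bang connection has no last bang: its switchings accumulate as the target is reached. Second, speed is very expensive. In the regime of Theorem 3, halving the time requires, up to constants in the exponent, raising $R$ to the fourth power. The speed limit of Ref. [13] demands only a cost of order $\delta^2/t_f$, whereas control by the thermostat demands at least $\delta^2e^{c/t_f^2}$. That limit is therefore far from tight for fast connections of this kind.

Several questions remain open. We have constructed bang-bang connections, but have not shown that the fastest protocol is of that type. For a fixed window and $\delta\to0$, Eq. (16) gives $t_{\min}\le C[\ln(1/|\delta|)]^{-1/2}$, but our lower bound no longer applies. At a resonant target of the double well, one mode decouples from the control in (8), and reachability depends on the non-linear terms. Finally, the tridiagonal structure is specific to cubic friction. Other restitution laws, including constant $\alpha$, need a different argument.

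## Appendix A: Proof of Lemma 1

Three-term recurrences underlie the continued-fraction methods for Fokker–Planck equations [23]. The asymptotic argument used here is due to Freud [24].

Let $p_n$ be the orthonormal polynomials for the probability weight $\omega(x)\propto|x|^{d-1}e^{-U(x)}$ on $\mathbb R$, with positive leading coefficients. They are complete, because $\omega$ has exponential moments. They obey

$$
xp_n=r_{n+1}p_{n+1}+r_np_{n-1},\qquad r_0=0,\quad r_n>0\ \ (n\ge1),
$$

and $e_j=p_{2j}(|v|)$. For an odd polynomial $q$ and an even function $f$, integration by parts gives

$$
\int f'q\,\omega\,dx=\int f\left[-q'+\Big(x^3+kx-\frac{d-1}x\Big)q\right]\omega\,dx. \tag{A1}
$$

The bracket is a polynomial of degree $\deg q+3$. Hence $p_{2j}'$ is orthogonal to all odd polynomials of degree below $2j-3$. Comparing leading coefficients gives

$$
p_{2j}'=\alpha_jp_{2j-1}+\beta_jp_{2j-3},\qquad \alpha_j=\frac{2j}{r_{2j}},\qquad \beta_j=r_{2j}r_{2j-1}r_{2j-2},
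$$

with $\beta_1=0$. By (A1) and Parseval's identity, every $f\in\mathcal V$ satisfies

$$
\|\nabla f\|^2=\sum_{j\ge1}\xi_j^2,\qquad \xi_j=\alpha_jf_j+\beta_{j+1}f_{j+1}.
$$

So $H$ is tridiagonal, with $H_{jj}=\alpha_j^2+\beta_j^2$ and $H_{j,j+1}=\alpha_j\beta_{j+1}>0$.

Taking $f=1$ and $q=p_np_{n-1}$ in (A1) gives Freud's equation,

$$
r_n^2\big(k+r_{n-1}^2+r_n^2+r_{n+1}^2\big)=n+(d-1)\mathbf 1_{n\text{ odd}} .
$$

It shows that $r_n^2/\sqrt n$ is bounded. Let $\ell_+$ and $\ell_-$ be its upper and lower limits. Passing to subsequences that attain them gives

$$
\ell_+(\ell_++2\ell_-)\le1\le\ell_-(\ell_-+2\ell_+).
$$

Hence $\ell_+=\ell_-=3^{-1/2}$. It follows that $\alpha_j\asymp j^{3/4}$ and $\beta_j/\alpha_j\to1/3$. This proves the bounds on the matrix elements and the upper bound on $\|\nabla f\|^2$.

For the lower bound, put $y_j=\alpha_jf_j$, so that $y_j=\xi_j-(\beta_{j+1}/\alpha_{j+1})y_{j+1}$. We iterate this relation. A product of $i$ consecutive ratios $\beta/\alpha$ is at most $C2^{-i}$, and $y_j=O(j^{3/4})$, so the remainder tends to zero. Thus $|y_j|\le C\sum_{i\ge0}2^{-i}|\xi_{j+i}|$. Young's inequality gives $\sum_jy_j^2\le C\sum_j\xi_j^2$, which completes the proof. ∎

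## Appendix B: The tail fixes the last step

Let $\chi$ be constant on $(t_0,t_f)$. We show that $P(t_f)\ne\rho$ unless $\chi=1$. The coefficient $\tilde k(t)=\kappa+am(t)$ is bounded on this interval. Constants may depend on the solution and on the interval.

*Case $\chi<1$.* Choose $\beta_1>1$ with $\beta_1\chi<1$. Let

$$
\beta(t)=\beta_1\left(\frac{t-t_0}{t_f-t_0}\right)^3,\qquad \phi=e^{\beta(t)|v|^4/4}.
$$

For the generator $\mathcal G$ of (4),

$$
\frac{(\partial_t+\mathcal G)\phi}{\phi}=\frac{\dot\beta}4|v|^4-\beta(1-\chi\beta)|v|^6-\beta\tilde k|v|^4+(d+2)\chi\beta|v|^2 .
$$

Since $\dot\beta\le C\beta^{2/3}$, Young's inequality bounds the right side from above by a constant. Itô's formula, with stopping times and Fatou's lemma, gives $\int e^{\beta_1|v|^4/4}P(t_f)\,dv<\infty$. For $\rho$, this integral diverges.

*Case $\chi>1$.* Increase $t_0$ slightly, so that $P$ is continuous and positive on $\mathbb R^d\times[t_0,t_f]$. Write Eq. (1) as $\partial_tP=\mathcal AP$, with $\tilde k(t)$ given.

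Choose $1/\chi<\beta_0<1$, and let $\beta(t)=\beta_0+\epsilon/(t-t_0)$, with $\epsilon>0$ so small that $\beta(t_f)<1$. For $\psi=e^{-\beta(t)|v|^4/4}$,

$$
\frac{\mathcal A\psi}{\psi}=\beta(\chi\beta-1)|v|^6-\beta\tilde k|v|^4+(d+2)(1-\chi\beta)|v|^2+d\tilde k,
$$

$$
\frac{\partial_t\psi}\psi\le\frac{\beta^2|v|^4}{4\epsilon}.
$$

Since $\chi\beta-1\ge c\beta$, the function $\psi$ is a subsolution for $|v|\ge L$, with $L$ large and independent of time. In this region it tends uniformly to zero as $t\downarrow t_0$. On $|v|=L$, we have $P\ge c\psi$.

To handle infinity, note that $\Psi=e^{Ct}(1+|v|^2)^{-d-2}$ is a supersolution for large $C$, and that it decays more slowly than $\psi$. The maximum principle on large annuli gives $P+\epsilon'\Psi\ge c\psi$ for every $\epsilon'>0$. Letting $\epsilon'\to0$, we obtain

$$
P(v,t_f)\ge c\,e^{-\beta(t_f)|v|^4/4},\qquad |v|\ge L .
$$

Since $\beta(t_f)<1$, this is incompatible with $P(t_f)=\rho$. ∎
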